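# How Many Random Features Does a Large Robot Team Need to Cover an Unknown Field?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the number $D$ of random features limits the regret of ORC, the online learning and coverage algorithm of Du, Lin, Shen and Egerstedt. The density is a positive, time-invariant sample of a Gaussian process with the RBF kernel on a planar convex domain, and the robots minimize the surrogate cost exactly. For horizon $T$, growing $D=T^{o(1)}$, teams of $\log^4T\le n\le T^{o(1)}$ robots, and almost every Lipschitz prior mean, we find the exact regret exponent. With a fixed prior variance, the exponent falls to $1/2$ at $(\log T/(4\log\log T))^2$ features and stays there for all larger polylogarithmic $D$. It equals $(1-a)/(2-a)$ for $D=\exp(\log^aT)$, $0<a<1$. Raising the prior variance to $T$ gives regret $T^{o(1)}$ with $(\log T/(2\log\log T))^2$ features. For large teams this count is optimal, including its constant, among calibrated surrogates built from any smooth features fixed in advance. The lower bounds hold for every Lipschitz mean. They rest on a Harnack-type inequality that converts estimation error into coverage regret.

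## 1 Introduction

Robot teams that monitor a fire or a pollutant spread out according to a density that measures the importance of each location (Cortés et al., 2004). When the density is unknown, they must estimate it while covering it. The resulting excess cost is the regret.

The usual model for the density is a **Gaussian process (GP)**. Benevento et al. (2020) bounded the regret of Voronoi coverage under exact GP inference. Wei et al. (2021) obtained $\tilde O(T^{2/3})$ regret relative to centroidal partitions. Prajapat et al. (2022) and Zhang et al. (2024) obtained $\tilde O(\sqrt T)$ approximate regret for maximum coverage. However, exact inference becomes expensive as data accumulate. Du et al. (2025) therefore use an **online random-feature GP (O-RFGP)** with $D$ frequencies. For their algorithm, ORC, they state a bound of order $\sqrt{(n+1)T\beta_T\gamma_T}$ with $\beta_T=O(\log T)$ and $\gamma_T=O(D\log T)$. This is $T^{1/2+o(1)}$ whenever $n,D=T^{o(1)}$, so it charges nothing for having too few features.

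Such a charge is expected from the regression literature. Random features can understate the posterior variance (Wang et al., 2018), and they undersample high frequencies (Avron et al., 2017). Bach (2017) gave approximation lower bounds for arbitrary features. On the positive side, quadrature features converge exponentially (Mutný and Krause, 2018), and random features approximate very smooth functions at spectral rates (Ming and Yu, 2025, 2026). None of this gives a lower bound for coverage, because an inaccurate surrogate may still put the robots in the right places. We show that, up to a rescaling of the surrogate, this cannot happen for large teams. We know of no earlier regret lower bound for feature-based coverage. The contributions, all for the RBF kernel on a continuous domain, are as follows.

**c1)** We find the exact regret exponent of ORC for $\log^4T\le n\le T^{o(1)}$ and almost every prior mean (Theorem 1). Depending on $D$, the $\sqrt T$ rate is false, tight, or improvable. The upper bound also holds for every mean when $n$ is fixed.

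**c2)** For large teams, we prove a lower bound covering any $2D$ smooth features fixed in advance, any calibrated estimator and any sampling rule (Theorem 2). For almost every mean, ORC attains it after one hyperparameter is changed.

**c3)** With $D$ fixed and at least one low frequency drawn, ORC has linear regret for every sufficiently large fixed team (Theorem 3).

## 2 Problem Formulation

Let $\mathcal D\subset\mathbb R^2$ be compact and convex, with the origin in its interior, and let $R_{\mathcal D}=\max_{x\in\mathcal D}|x|$. Write $\|\cdot\|$ for the supremum norm on $\mathcal D$ and $\operatorname{dist}$ for the associated distance. Let $\mathcal P_k$ be the polynomials of degree at most $k$.

A configuration of $n\ge2$ robots is $\mathbf x=(x^1,\dots,x^n)\in\mathcal D^n$. Its Voronoi cells $\mathcal V^i$ partition $\mathcal D$, with ties broken by index. The locational cost and the instantaneous regret are

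$$\ell(f,\mathbf x)=\int_{\mathcal D}\psi_{\mathbf x}f,\qquad \psi_{\mathbf x}(x)=\min_i|x-x^i|^2,\qquad r(\mathbf x)=\ell(f,\mathbf x)-\min_{\mathbf x'}\ell(f,\mathbf x').$$

A measurement at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

We call $\mathbf x$ *stationary* for a continuous, possibly signed, function $\hat f$ if $\int_{\mathcal V^i}(x-x^i)\hat f=0$ for each robot that is interior to $\mathcal D$ and distinct from the others. By dominated convergence, this integral is $-\frac12\nabla_{x^i}\ell(\hat f,\mathbf x)$. Hence all minimizers of $\ell(\hat f,\cdot)$ are stationary, as are all centroidal Voronoi tessellations of $\hat f$.

## 3 Density Learning

### 3.1 Gaussian Process (GP)

The density is $f=m+g$. The mean $m$ is known and Lipschitz; $m=0$ is allowed. The process $g$ is centered with covariance $e^{-|x-x'|^2/2}$, and other length scales reduce to this one by rescaling $\mathcal D$. Equivalently,

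$$g=\sum_{\alpha\in\mathbb N^2}Z_\alpha\varphi_\alpha,\qquad \varphi_\alpha(x)=e^{-|x|^2/2}\frac{x^\alpha}{\sqrt{\alpha!}},\qquad Z_\alpha\ \text{i.i.d. }\mathcal N(0,1).\tag{1}$$

We condition on $\min_{\mathcal D}f>0$. This event has positive probability, since it occurs when $Z_0$ is large enough.

For a dyadic square $Q\subset\mathcal D$ of side $2^{-j}$, $j\ge0$, let $\chi_Q$ be the pyramid function of height one on $Q$. A statement holds for *almost every mean* if, for each Lipschitz $m_0$ and each $\varsigma>0$, it holds almost surely for

$$m=m_0+\varsigma\sum_{j\ge0}4^{-j}\sum_{Q\text{ of side }2^{-j}}U_Q\chi_Q,\qquad U_Q\ \text{i.i.d. uniform on }[-1,1].\tag{2}$$

This is prevalence in the sense of Hunt et al. (1992). The perturbation is $4\varsigma$-Lipschitz, so such means are dense.

### 3.2 Online Random Feature Gaussian Process (O-RFGP)

Draw $v_1,\dots,v_D$ i.i.d. from $\mathcal N(0,I_2)$, independently of $g$. Set $\phi(x)=D^{-1/2}(\sin v_j^\top x,\cos v_j^\top x)_{j\le D}$, a unit vector. Let $\tau>0$ be a fixed noise parameter, let $\sigma_\theta^2$ be the prior variance of the weights, and put $\lambda=\tau/\sigma_\theta^2$. Summing over the measurements $(z,y)$ of rounds $1,\dots,t$, define

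$$G_t=\lambda I+\sum\phi(z)\phi(z)^\top,\qquad \theta_t=G_t^{-1}\sum\phi(z)\,(y-m(z)),$$

$$\mu_t=m+\phi^\top\theta_t,\qquad \sigma_t^2=\tau\,\phi^\top G_t^{-1}\phi.$$

For $m=0$ this is the RFGP posterior of Du et al. By O-RFGP we mean the recursion of Lu et al. (2020), which computes it exactly in $O(D^2)$ operations per measurement. The recursion printed by Du et al. omits the noise term from the gain, and we keep that term.

## 4 Learning-Aided Coverage Algorithm

> **Algorithm 1: ORC (Du et al., 2025).** Given $\beta_t\ge0$, for $t=1,\dots,T$:
> 1. Form the surrogate $\hat f_t=\mu_{t-1}-\sqrt{\beta_t}\,\sigma_{t-1}$.
> 2. Move the robots to a minimizer $\mathbf x_t$ of $\ell(\hat f_t,\cdot)$ over $\mathcal D^n$.
> 3. Measure at the $n$ robot positions and at a maximizer of $\sigma_{t-1}$.
> 4. Update $\mu_t$ and $\sigma_t$.

Step 2 is the idealization made in Assumption 3 of Du et al. Our lower bounds need only that $\mathbf x_t$ be stationary for $\hat f_t$. We write $r_t=r(\mathbf x_t)$ and $R_T=\sum_{t\le T}r_t$.

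## 5 Regret Analysis

Put $L=\log T/\log\log T$. The domain, $m$, $\sigma$ and $\tau$ are fixed, while the other parameters may depend on $T$.

**Assumption 1.** $D\to\infty$, and $D$, $n$ and $\beta=\max_t\beta_t$ are at most $T^{o(1)}$.

**Assumption 2.** The following limits exist:

$$d=\lim\frac{2\sqrt D}{L}\in[0,\infty],\qquad a=\lim\frac{\log\log D}{\log\log T}\in[0,1],\qquad b=\lim\frac{\log\sigma_\theta^2}{\log T}\in[0,\infty).$$

Assumption 1 is the regime of inexpensive updates, and it allows both logarithmic and constant $\beta_t$. In Assumption 2, a fixed prior variance gives $b=0$. Define

$$\eta=\min\Big\{d,\ \frac{1+b}{2-a},\ 1\Big\}.$$

For a random $Y$, the notation $Y\le T^{x+o(1)}$ means that $\Pr(Y\le T^{x+\epsilon}\mid\min f>0)\to1$ for every $\epsilon>0$. Lower bounds are read likewise. Constants $c,C$ may depend on $\mathcal D$, on the sample $f$ and on fixed parameters, but not on $T$, $t$, $n$ or a polynomial degree.

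The lower bounds rest on the following deterministic inequality.

**Lemma 1.** *Let $f$ be $A$-Lipschitz with $1/A\le f\le A$. There are constants $c_0,C_0,C$, depending only on $A$ and $\mathcal D$, with the following property. Let $K\ge1$ and $n\ge C_0K^4$. Let $\mathbf x$ be stationary for $\hat f$, with $r(\mathbf x)\le c_0n^{-3}$. If $q\in\mathcal P_K$ and $\|f-\hat f-q\|\le\delta$, then*

$$\max_{\mathcal D}|q|\le C\min_{\mathcal D}|q|+Cn^2\big(\sqrt{r(\mathbf x)}+\delta\big).$$

*Proof.* See Appendix A.

Thus a smooth estimation error that vanishes somewhere forces regret of at least its square, up to a power of $n$.

**Theorem 1.** *Under Assumptions 1 and 2, ORC satisfies the following.*

1. *If $\eta<1$, then $\|f-\mu_T\|=T^{-\eta/2+o(1)}$ for every mean.*
2. *$R_T\le T^{1-\eta+o(1)}$ for almost every mean. If $n$ is fixed, this holds for every mean.*
3. *If $\eta<1$ and $n\ge\log^4T$, then $R_T\ge T^{1-\eta-o(1)}$ for every mean.*

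*In particular, $1+R_T=T^{1-\eta+o(1)}$ for $n\ge\log^4T$ and almost every mean.*

*Proof.* See Appendices C and E.

**Table 1.** The regret exponent $1-\eta$. The bound stated by Du et al. has exponent $1/2$ in every row.

| Number of features $D$ | $\sigma_\theta^2$ fixed | $\sigma_\theta^2=T$ |
|---|---|---|
| $(dL/2)^2$, $0<d\le1/2$ | $1-d$ | $1-d$ |
| $(dL/2)^2$, $1/2\le d\le1$ | $1/2$ | $1-d$ |
| $\log^jT$, $j\ge2$ fixed | $1/2$ | $0$ |
| $\exp(\log^aT)$, $0<a<1$ | $(1-a)/(2-a)$ | $0$ |

The confidence width $\sqrt\beta\,\sigma_T$ is at most $T^{-1/2+o(1)}$. By part 1, the confidence band in Lemma 1 of Du et al. therefore misses $f$ whenever $\eta<1$. Their argument treats the random-feature posterior as the true posterior of $f$. The exponent $1/2$ in Table 1 has a different cause: the prior on the weights leaves a bias of $T^{-1/4}$, and each round pays its square.

The next result does not depend on how the surrogate is learned.

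**Theorem 2.** *Let $2\sqrt D/L\to d<1$, $K\ge3L$, $n/K^4\to\infty$, $n=T^{o(1)}$ and $\delta_T=T^{-1/2+o(1)}$. Let $W$ be any space of continuous functions of dimension at most $2D$, chosen independently of $g$. Call a continuous $\hat f$ admissible if*

$$\operatorname{dist}(\hat f-m,W)\le\delta_T,\qquad \operatorname{dist}(\hat f-m,\mathcal P_K)\le\delta_T,\qquad \min_{\mathcal D}|f-\hat f|\le\delta_T.$$

*Then, for every mean,*

$$\inf\{r(\mathbf x):\mathbf x\text{ is stationary for some admissible }\hat f\}\ge T^{-d-o(1)}.$$

*Any algorithm that uses such configurations in a constant fraction of the rounds has $R_T\ge T^{1-d-o(1)}$.*

*Proof.* See Appendix E.

The tolerance $\delta_T$ leaves room for a confidence term. The second condition is *smoothness*. With $K=\lceil\log^2T\rceil$ and coefficients of size $T^{O(1)}$, Taylor's theorem gives it for arbitrary Fourier features with frequencies up to $\log T$, and for RBF kernel sections centered in $\mathcal D$. The third condition is *calibration*: the surrogate nearly meets $f$ somewhere. If $m=0$ and $\|\hat f\|\ge T^{-o(1)}$, it can be arranged by rescaling $\hat f$, which preserves stationarity.

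Appendix E shows that ORC's surrogates are admissible in the second half of the run once $K\ge(4+b)L$. With $\sigma_\theta^2=T$ and $d<1$ we have $\eta=d$, so ORC attains the bound of Theorem 2 for almost every mean. Some condition on the team size is necessary: for a single robot, an affine surrogate with the same mass and first moments as $f$ has zero regret.

Finally, consider one run with fixed parameters.

**Theorem 3.** *Fix $D$, $\lambda$ and any mean, and let $\beta_t=O(\log t)$. Suppose that some $|v_j|\le1/R_{\mathcal D}$, which has probability $1-e^{-D/(2R_{\mathcal D}^2)}$. Then almost surely there is $n_0$, depending on $f$ and the frequencies, such that $\liminf_{t\to\infty}r_t>0$ for every $n\ge n_0$.*

*Proof.* See Appendix E.

## 6 Conclusion

For large teams, almost every mean and a fixed prior variance, $1/2$ is the best regret exponent that ORC reaches with polylogarithmically many features. A larger prior variance removes this barrier, and random frequencies then attain the lower bound of Theorem 2.

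Two cases are not settled here: the lower bound for a fixed small team, and the upper bound for growing teams at a prescribed mean such as $m=0$. The results concern a continuous domain and are asymptotic, with $o(1)$ terms that decay slowly.

## Appendix A. Proof of Lemma 1

Throughout the appendices we use three facts about $p=\sum p_\alpha x^\alpha\in\mathcal P_k$.

- **(P1)** $\|\nabla p\|\le Ck^2\|p\|$ (Wilhelmsen, 1974).
- **(P2)** If $\Omega\subset\mathbb R^2$ is a convex body and $E\subset\Omega$ has positive area, then $\sup_\Omega|p|\le(8|\Omega|/|E|)^k\sup_E|p|$ (Brudnyi and Ganzburg, 1973).
- **(P3)** For a fixed neighborhood $\Omega$ of the origin, $\sum|p_\alpha|\le C^{k+1}\|p\|_{L^2(\Omega)}$. This follows by expanding $p$ in products of Legendre polynomials on a small square.

Put $h=n^{-1/2}$. We first show that nearly optimal configurations have regular cells. For exact optimizers this kind of estimate is known (Gruber, 2004; Graf et al., 2012), and we adapt the usual exchange argument.

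**Lemma 2.** *Let $1/A\le f\le A$. There are $c_0,c_1,C$ such that, if $r=r(\mathbf x)\le c_0n^{-2}$, then for all $i$*

$$B(x^i,c_1h)\subset\mathcal V^i\subset B(x^i,Ch),\qquad \Big|\int_{\mathcal V^i}(x-x^i)f\Big|\le Ch\sqrt r.$$

*Proof.* Let $H=\max\sqrt{\psi_{\mathbf x}}$, attained at $y$. Since $n$ discs of radius $H$ cover $\mathcal D$, we have $H\ge ch$. Let $\rho_i$ be the distance from robot $i$ to its nearest neighbor. The midpoint of these two robots is at distance at least $\rho_i/2$ from every robot, so $\rho_i\le2H$.

Move robot $i$ to $y$. On $B(y,H/4)\cap\mathcal D$, which has area at least $cH^2$ by convexity, $\psi$ falls by at least $H^2/2$. On $\mathcal V^i$ it rises by at most $\rho_i(\rho_i+2H)\le4\rho_iH$. Elsewhere it does not rise. Hence

$$cH^4\le r+4A|\mathcal V^i|\rho_iH.$$

For small $c_0$ this gives $|\mathcal V^i|\rho_i\ge cH^3$ for all $i$. Some cell has area at most $|\mathcal D|/n$, so $H\le Ch$. Since $|\mathcal V^i|\le\pi H^2$ and $\rho_i\le2H$, we also get $\rho_i\ge ch$ and $|\mathcal V^i|\ge ch^2$.

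Moving robot $i$ to the $f$-centroid of its cell saves at least $|\int_{\mathcal V^i}(x-x^i)f|^2/\int_{\mathcal V^i}f$. The saving is at most $r$, which proves the integral bound.

It remains to bound below the distance $\zeta$ from $x^i$ to $\partial\mathcal D$. A supporting line at the nearest boundary point gives a unit vector $u$ with $u^\top(x-x^i)+\zeta\ge0$ on $\mathcal D$. The cell has area at least $ch^2$ and diameter at most $Ch$, so half of it lies at distance at least $ch$ from that line. Thus

$$ch^3\le\int_{\mathcal V^i}\big(u^\top(x-x^i)+\zeta\big)f\le Ch\sqrt r+Ch^2\zeta.$$

As $\sqrt r\le\sqrt{c_0}\,h^2$, decreasing $c_0$ gives $\zeta\ge ch$. Together with $\rho_i\ge ch$, this yields the inner disc. ∎

*Proof of Lemma 1.* Put $\epsilon=n^2(\sqrt r+\delta)$. By Lemma 2, all robots are interior and distinct, so $\int_{\mathcal V^i}(x-x^i)\hat f=0$ for all $i$. Therefore

$$\Big|\int_{\mathcal V^i}(x-x^i)q\Big|\le Ch^4\epsilon.$$

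On $\mathcal V^i$ we have $|f-f(x^i)|\le Ch$. Since $h\sqrt r\le Ch^4$, Lemma 2 also gives

$$\Big|\int_{\mathcal V^i}(x-x^i)\,dx\Big|\le Ch^4,\qquad \int_{\mathcal V^i}(x-x^i)(x-x^i)^\top dx\succeq ch^4I.$$

Expand $q$ to first order at $x^i$ inside the first integral and divide by $h^4$:

$$|\nabla q(x^i)|\le C\big(\epsilon+|q(x^i)|+h\|\nabla^2q\|\big).$$

By (P1), $\|\nabla^2q\|\le CK^2\|\nabla q\|$. Every point is within $Ch$ of a robot, so

$$|\nabla q(x)|\le C\big(\epsilon+|q(x)|+hK^2\|\nabla q\|\big)\qquad\text{for all }x\in\mathcal D.$$

Here $hK^2\le C_0^{-1/2}$. For large $C_0$, taking suprema gives $\|\nabla q\|\le C(\epsilon+\|q\|)$. Substituting back,

$$|\nabla q(x)|\le C|q(x)|+C\big(\epsilon+hK^2\|q\|\big).$$

Apply Grönwall's inequality along segments starting at a minimizer of $|q|$. This gives $\|q\|\le C(\min|q|+\epsilon+hK^2\|q\|)$. The last term is absorbed when $C_0$ is large. ∎

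## Appendix B. Approximation by Random Features

If $k=(s+o(1))L$ with $s\ge0$ fixed, then

$$C^k=T^{o(1)},\qquad k!=T^{s+o(1)},\qquad(\log D)^k=T^{as+o(1)}.\tag{3}$$

Almost surely $|Z_\alpha|\le C2^{|\alpha|}$ for all $\alpha$. The Taylor coefficients of $e^{-|x|^2/2}$ are at most $1/\sqrt{\alpha!}$ in modulus. Multiplying the series in (1) shows that the Taylor coefficients $g_\alpha$ and Taylor polynomials $g_{\le k}$ of $g$ satisfy

$$|g_\alpha|\le\frac{C^{|\alpha|+1}}{\sqrt{|\alpha|!}},\qquad \|g-g_{\le k}\|\le\frac{C^{k+1}}{\sqrt{k!}}.\tag{4}$$

With probability at least $1-1/D$, all $|v_j|\le2\sqrt{\log D}$. The degree-$k$ Taylor remainder of $e^{iu}$ is at most $|u|^{k+1}/(k+1)!$ for real $u$. So for $k=\lceil sL\rceil$ and all $\theta$,

$$\|\phi^\top\theta-(\phi^\top\theta)_{\le k}\|\le|\theta|\,T^{-(2-a)s/2+o(1)}.\tag{5}$$

The next proof matches Taylor coefficients, a device also found in analyses of spectral convergence (cf. Ming and Yu, 2025). We need both the sharp feature count and the size of the weights. The count comes from a sample compression argument in the style of Littlestone and Warmuth (1986).

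**Lemma 3.** *For each fixed $s\in(0,d)$ there is a random $\theta$ with*

$$\|g-\phi^\top\theta\|\le T^{-s/2+o(1)},\qquad|\theta|\le T^{(1-a)s/2+o(1)}.$$

*Proof.* Let $k=\lceil sL\rceil$. Let $\mathcal E$ be either the even or the odd polynomials in $\mathcal P_k$. Its dimension is $M=(1+o(1))k^2/4$. Fix $s'\in(s,d)$ and put $N=\lfloor(s'L/2)^2\rfloor$. For large $T$ we have $N\le D$ and $N-M\ge\epsilon N$, with $\epsilon>0$ fixed.

*Step 1: choice of frequencies.* If $a=0$, put $B=1$ and use the first $N$ frequencies. If $a>0$, put $B=\sqrt{\log D}$. Then $\mathcal N(0,I_2)$ is a mixture that gives weight at least $\frac12D^{-1/2}$ to the uniform law on the disc of radius $B$. Since $\sqrt D/N\to\infty$, with probability tending to one at least $N$ frequencies come from this component. In both cases we obtain frequencies $Bu_1,\dots,Bu_N$, where the $u_j$ are i.i.d. from a fixed law with bounded density. Moreover $B^k=T^{as/2+o(1)}$.

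*Step 2: a sampling inequality.* We claim that, with probability tending to one,

$$\sum_\alpha|p_\alpha|\le C_*^k\max_{j\le N}|p(u_j)|\qquad\text{for all }p\in\mathcal E.\tag{6}$$

Fix $\kappa>0$ with $4\kappa^\epsilon<1$, and a disc $\Omega$ about the origin with $\Pr(u_1\notin\Omega)\le\kappa/2$. If $\Pr(|p(u_1)|\le1)>\kappa$, then $|p|\le1$ on a subset of $\Omega$ of area at least $c\kappa$. By (P2) and (P3), such a $p$ has $\sum|p_\alpha|\le C_*^k$. This defines $C_*$.

Nonzero polynomials vanish on null sets, so almost surely the values at any $M$ of the $u_j$ determine an element of $\mathcal E$. The set $\{p\in\mathcal E:\max_j|p(u_j)|\le1\}$ is therefore a bounded polytope. If (6) fails, some vertex has $\sum|p_\alpha|>C_*^k$.

A vertex interpolates signs $\pm1$ at $M$ of the points. There are at most $4^N$ choices of indices and signs. For each choice, the interpolant is independent of the other $N-M$ points. If its coefficient sum exceeds $C_*^k$, each of these points satisfies $|p|\le1$ with probability at most $\kappa$. So (6) fails with probability at most $4^N\kappa^{\epsilon N}\to0$.

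*Step 3: the weights.* Define a linear functional on $\mathcal E$ by

$$\Gamma(u^\alpha)=(-1)^{\lfloor|\alpha|/2\rfloor}\alpha!\,g_\alpha B^{-|\alpha|}.$$

By (4) and the log-convexity of $i\mapsto\sqrt{i!}\,B^{-i}$,

$$|\Gamma(u^\alpha)|\le C^k\max\{1,\sqrt{k!}\,B^{-k}\}=T^{(1-a)s/2+o(1)}.$$

By (6) and the Hahn–Banach theorem, $\Gamma(p)=\sum_jw_jp(u_j)$ on $\mathcal E$, with $\sum|w_j|\le T^{(1-a)s/2+o(1)}$.

In the even case, $\sum w_j\cos(Bu_j^\top x)$ has the same Taylor polynomial of degree $k$ as the even part of $g$. In the odd case, $\sum w_j\sin(Bu_j^\top x)$ matches the odd part. Their sum is $\phi^\top\theta$ with $|\theta|\le\sqrt D\,T^{(1-a)s/2+o(1)}$, and $\sqrt D=T^{o(1)}$. By (3)–(5), the Taylor remainders of $g$ and of $\phi^\top\theta$ are both at most $T^{-s/2+o(1)}$. ∎

The converse is a width argument.

**Lemma 4.** *Let $W$ be a space of continuous functions, independent of $g$, with $\dim W<\dim\mathcal P_k$. Then $\operatorname{dist}(g,W)\ge|Z|/(C^{k+1}\sqrt{k!})$ for a standard normal $Z$ and a deterministic $C$. In particular, if $\dim W\le(s^2/2+o(1))L^2$, then $\operatorname{dist}(g,W)\ge T^{-s/2-o(1)}$.*

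*Proof.* Condition on $W$. Choose $u=\sum_{|\alpha|\le k}u_\alpha\varphi_\alpha$ of unit norm in $L^2(\mathcal D)$ and orthogonal to $W$. By (P3), $(\sum u_\alpha^2)^{1/2}\le C^{k+1}\sqrt{k!}$. The variable $\int ug$ is centered Gaussian with variance $\sum_\alpha(\int u\varphi_\alpha)^2$. Since $\sum u_\alpha\int u\varphi_\alpha=1$, Cauchy–Schwarz bounds its standard deviation below by $1/(C^{k+1}\sqrt{k!})$. Finally, $|\int ug|\le|\mathcal D|^{1/2}\operatorname{dist}(g,W)$.

For the last claim take $k=(s+o(1))L$ and use (3). Conditioning on $\min f>0$ preserves probabilities that tend to one. ∎

## Appendix C. Convergence of O-RFGP

Fix $\delta_0\in(0,1)$ and write

$$e_t=f-\mu_t=g-\phi^\top\theta_t,\qquad N_t=(n+1)t,\qquad\gamma_t=2D\log(1+N_t/\lambda),$$

$$\nu_t=\sigma\sqrt{\gamma_t+2\log(1/\delta_0)},\qquad E_t(\theta)=\sqrt{N_t}\,\|g-\phi^\top\theta\|+\sqrt\lambda\,|\theta|+\nu_t.$$

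**Lemma 5.** *Given $f$ and the frequencies, with probability at least $1-\delta_0$ the following hold for all $\theta$ and all $t\ge1$ with $t\ge\gamma_t$:*

$$\|\sigma_t\|^2\le\frac{2\tau\gamma_t}t,\qquad\|e_t\|\le\|g-\phi^\top\theta\|+\sqrt{\frac{2\gamma_t}t}\,E_t(\theta),\qquad\sqrt\lambda\,|\theta_t|\le2E_t(\theta).$$

*If some $|v_j|\le1/R_{\mathcal D}$, then also*

$$\min_{\mathcal D}|e_t|\le\frac{2\sqrt D}{N_t}\Big(2\sqrt\lambda\,E_t(0)+\sqrt{\lambda+N_t}\,\nu_t\Big).$$

*Proof.* Since $|\phi|=1$, we have $\log\det(G_t/\lambda)\le\gamma_t$. The numbers $\omega_t=\max_{\mathcal D}\phi^\top G_t^{-1}\phi$ are nonincreasing. The extra measurement gives $\det G_t\ge(1+\omega_{t-1})\det G_{t-1}$. Hence $t\log(1+\omega_t)\le\gamma_t$, and $\omega_t\le2\gamma_t/t$ for $t\ge\gamma_t$. This is the first bound.

Let $S_t=\sum\phi(z)(y-f(z))$, and write $|u|_G=(u^\top Gu)^{1/2}$. For predictable regressors and Gaussian noise, Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta_0$ and for all $t$,

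$$|S_t|^2_{G_t^{-1}}\le\sigma^2\big(\log\det(G_t/\lambda)+2\log(1/\delta_0)\big)\le\nu_t^2.$$

The normal equations read

$$G_t(\theta_t-\theta)=\sum\phi(z)\big(g(z)-\phi(z)^\top\theta\big)-\lambda\theta+S_t.$$

The design matrix $\Phi$ satisfies $\Phi G_t^{-1}\Phi^\top\preceq I$, so the sum on the right has $G_t^{-1}$-norm at most $\sqrt{N_t}\|g-\phi^\top\theta\|$. Thus $|\theta_t-\theta|_{G_t}\le E_t(\theta)$. Cauchy–Schwarz gives the second bound, and $G_t\succeq\lambda I$ gives the third.

Taking $\theta=\theta_t$ gives $\sum\phi(z)e_t(z)=\lambda\theta_t-S_t$. If $e_t$ has a zero, the last bound is trivial. Otherwise $e_t$ has constant sign. One coordinate of $\phi$ is at least $1/(2\sqrt D)$ on $\mathcal D$, since $\cos1>1/2$. Reading that coordinate,

$$\frac{N_t}{2\sqrt D}\min|e_t|\le\lambda|\theta_t|+|S_t|\le2\sqrt\lambda\,E_t(0)+\sqrt{\lambda+N_t}\,\nu_t.\qquad∎$$

*Proof of Theorem 1, part 1.* Take $\delta_0=1/T$, so that $\gamma_T,\nu_T\le T^{o(1)}$. For $0<s<\eta$, take $\theta$ from Lemma 3. If $\eta=0$, take $s=0$ and $\theta=0$. Since $\lambda=T^{-b+o(1)}$, $(2-a)s\le1+b$ and $s\le1$, each term of $E_T(\theta)$ is at most $T^{(1-s)/2+o(1)}$.

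Let $s\uparrow\eta$ in Lemma 5. For every $\eta\in[0,1]$, uniformly over $\gamma_T\le t\le T$,

$$\|e_t\|+\sqrt\beta\,\|\sigma_t\|\le\frac{T^{(1-\eta)/2+o(1)}}{\sqrt t},\qquad|\theta_t|\le T^{(1+b-\eta)/2+o(1)}.\tag{7}$$

As $D\to\infty$, some $|v_j|\le1/R_{\mathcal D}$ with probability tending to one. So, uniformly over $T/2\le t\le T$,

$$\min|e_t|+\sqrt\beta\,\|\sigma_t\|\le T^{-1/2+o(1)}.\tag{8}$$

Now let $\eta<1$. We show that, uniformly over $T/2\le t\le T$,

$$\|e_t\|\ge T^{-\eta/2-o(1)}.\tag{9}$$

If $\eta=d$, apply Lemma 4 to the span of the features, whose dimension is at most $2D=(d^2/2+o(1))L^2$.

Otherwise $\eta=(1+b)/(2-a)<1$. Then $a<1$ and $1+b-\eta=(1-a)\eta$. Fix $s>\eta$ and $k=\lceil sL\rceil$. By (5) and (7),

$$\operatorname{dist}(\phi^\top\theta_t,\mathcal P_k)\le T^{-s/2-(1-a)(s-\eta)/2+o(1)}.$$

Lemma 4 gives $\operatorname{dist}(g,\mathcal P_k)\ge T^{-s/2-o(1)}$, which is polynomially larger. Hence $\|e_t\|\ge T^{-s/2-o(1)}$, and letting $s\downarrow\eta$ gives (9). Equations (7) and (9) at $t=T$ prove part 1. ∎

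## Appendix D. Quadratic Growth of the Cost

Generic linear perturbations are known to produce quadratic growth (e.g., Drusvyatskiy and Lewis, 2011). We need a version whose constant is polynomial in $n$. Let $\mathbf x_*$ minimize $\ell(f,\cdot)$, and put $\Delta=\psi_{\mathbf x}-\psi_{\mathbf x_*}$.

**Lemma 6.** *For almost every mean, almost surely there is $C$ such that $\|\Delta\|^2\le Cn^{11}r(\mathbf x)$ for all $n$ and $\mathbf x$. For a fixed $n$, this holds for every mean.*

*Proof. Step 1: one direction.* For continuous $f_0$ and $\chi$, the function $F(u)=\min_{\mathbf x}\ell(f_0+u\chi,\mathbf x)$ is concave and $C\|\chi\|_{L^1}$-Lipschitz, with $C$ depending only on $\mathcal D$. So $-F''$ is a measure of mass at most $C\|\chi\|_{L^1}$. By the Hardy–Littlewood maximal inequality, all $u$ outside a set of length $C\|\chi\|_{L^1}/H$ satisfy $-F''([u-y,u+y])\le Hy$ for every $y>0$.

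At such a $u$, the function $F$ is differentiable and $F(u+y)\ge F(u)+yF'(u)-Hy^2/2$ for all real $y$. For $f=f_0+u\chi$, every minimizer satisfies $\ell(\chi,\mathbf x_*)=F'(u)$. Since $\ell(f+y\chi,\mathbf x)\ge F(u+y)$, we get $r(\mathbf x)+y\int\chi\Delta\ge-Hy^2/2$. Optimizing over $y$,

$$\Big(\int\chi\Delta\Big)^2\le2H\,r(\mathbf x)\qquad\text{for all }\mathbf x.\tag{10}$$

*Step 2: almost every mean.* Apply Step 1 to each term of (2), conditionally on $g$ and the other terms, with $H=\Xi n^28^j$. The coefficient has density at most $4^j/\varsigma$, and $\|\chi_Q\|_{L^1}=4^{-j}/3$. So (10) fails with probability at most $C/(\varsigma H)$. There are at most $C4^j$ squares at level $j$. Summing over all $Q$ and $n$ gives failure probability at most $C/(\varsigma\Xi)$. By Fubini's theorem, for almost every mean and almost every $g$, some finite $\Xi$ works for all $Q$ and $n$.

Use squares whose side lies in $(c_2/(2n),c_2/n]$, with $c_2$ small. By (10), the averages $\bar\Delta_Q=\int\chi_Q\Delta/\int\chi_Q$ satisfy $|\bar\Delta_Q|\le Cn^{9/2}\sqrt r$. We may assume $r\le c_3n^{-11}$, with $c_3$ small in terms of $c_2$, because $\|\Delta\|\le C$ settles the other case. Lemma 2 then applies to both $\mathbf x$ and $\mathbf x_*$.

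Let $Q$ contain $x_*^i$. Since $\Delta$ is $C$-Lipschitz,

$$\psi_{\mathbf x}(x^i_*)=\Delta(x^i_*)\le Cc_2/n+|\bar\Delta_Q|\le(c_1h/2)^2.$$

So some robot of $\mathbf x$ lies within $c_1h/2$ of $x^i_*$. Different $i$ give different robots, and we label this one $x^i$. The cells of $x^i$ and $x^i_*$ both contain $B(x^i_*,c_1h/2)$. On that disc, $\Delta$ is affine with gradient $2(x^i_*-x^i)$.

The disc contains $Q$ and its right and upper neighbors. For these three squares, $\bar\Delta$ is the value of $\Delta$ at the center. Taking differences gives $|x^i-x^i_*|\le Cn^{11/2}\sqrt r$. Finally, $\|\Delta\|\le C\max_i|x^i-x^i_*|$.

*Step 3: fixed $n$.* Apply Step 1 with $\chi=\varphi_\alpha$ and $u=Z_\alpha$. Almost surely, (10) holds for every $\alpha$ with some finite $H_\alpha$. The $\varphi_\alpha$ span a dense subspace of $L^2(\mathcal D)$, so all minimizers have the same function $\psi$.

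Suppose that $r(\mathbf x_l)/\|\Delta_l\|^2\to0$ along a sequence of configurations. After passing to a subsequence, $\mathbf x_l$ converges to a minimizer, which we may take to be $\mathbf x_*$, and $(\mathbf x_l-\mathbf x_*)/|\mathbf x_l-\mathbf x_*|$ converges to a unit vector $(u^i)_i$. Then $\Delta_l/|\mathbf x_l-\mathbf x_*|$ converges boundedly and almost everywhere to the function equal to $-2(u^i)^\top(x-x^i_*)$ on the $i$th cell of $\mathbf x_*$. By Lemma 2 this function is nonzero. But $\|\Delta_l\|\le C|\mathbf x_l-\mathbf x_*|$, so (10) makes it orthogonal to every $\varphi_\alpha$. This is a contradiction. ∎

## Appendix E. Proofs of the Regret Bounds

*Proof of Theorem 1, part 2.* Let $\Delta=\psi_{\mathbf x_{t+1}}-\psi_{\mathbf x_*}$. Step 2 of ORC gives $\int\hat f_{t+1}\Delta\le0$. By Lemma 6,

$$r_{t+1}\le\int(f-\hat f_{t+1})\Delta\le C\|f-\hat f_{t+1}\|\,n^{11/2}\sqrt{r_{t+1}}.$$

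By (7), $r_{t+1}\le T^{1-\eta+o(1)}/t$ for $\gamma_T\le t<T$. The remaining $T^{o(1)}$ rounds cost at most $C$ each. Summing over $t$ gives the claim. ∎

*Proof of Theorem 1, part 3.* Let $K=\lceil(4+b)L\rceil$, so that $n/K^4\to\infty$. Let $T/2\le t<T$. By (4), (5) and (7), both $g$ and $\phi^\top\theta_t$ are within $T^{-3/2+o(1)}$ of $\mathcal P_K$. So some $q\in\mathcal P_K$ has $\|e_t-q\|\le1/T$. By (8) and (9),

$$\|f-\hat f_{t+1}-q\|+\min|q|\le T^{-1/2+o(1)},\qquad\|q\|\ge T^{-\eta/2-o(1)}.$$

Either $r_{t+1}>c_0n^{-3}=T^{-o(1)}$, or Lemma 1 gives

$$T^{-\eta/2-o(1)}\le T^{o(1)}\big(\sqrt{r_{t+1}}+T^{-1/2}\big).$$

Since $\eta<1$, both cases give $r_{t+1}\ge T^{-\eta-o(1)}$, uniformly in $t$. Summing over $t$ gives the claim. ∎

The same polynomial approximation and (8) show that these surrogates are admissible in Theorem 2, with $W$ the span of the features.

*Proof of Theorem 2.* Let $\hat f$ be admissible and put $e=f-\hat f=g-(\hat f-m)$. By Lemma 4 and $d<1$,

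$$\|e\|\ge\operatorname{dist}(g,W)-\delta_T\ge T^{-d/2-o(1)}.$$

By (4) and $K\ge3L$, some $q\in\mathcal P_K$ has $\|e-q\|\le2\delta_T$. Calibration gives $\min|q|\le3\delta_T$. If $\mathbf x$ is stationary for $\hat f$, then either $r(\mathbf x)>c_0n^{-3}$, or Lemma 1 gives

$$T^{-d/2-o(1)}\le Cn^2\big(\sqrt{r(\mathbf x)}+\delta_T\big).$$

In both cases $r(\mathbf x)\ge T^{-d-o(1)}$. The events used depend only on $g$ and $W$, so the bound is uniform in $\hat f$ and $\mathbf x$. ∎

*Proof of Theorem 3.* Let $W$ be the span of the features. By Lemma 4, $d_0=\operatorname{dist}(g,W)>0$ almost surely, and $\|e_t\|\ge d_0$ for all $t$.

The space $\mathbb Rg+W$ is finite-dimensional and is spanned by functions that obey (4), with a constant that may depend on the frequencies. By equivalence of norms, each $e$ in this space is within $\epsilon_K\|e\|$ of $\mathcal P_K$, where $\epsilon_K=C^{K+1}/\sqrt{K!}$. Take $K=\lfloor(n/C_0)^{1/4}\rfloor$, so that $n^2\epsilon_K\to0$ as $n\to\infty$.

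Whenever $r_{t+1}\le c_0n^{-3}$, Lemma 1 gives

$$\|e_t\|\le C\min|e_t|+Cn^2\Big(\sqrt{r_{t+1}}+\epsilon_K\|e_t\|+\sqrt{\beta_{t+1}}\,\|\sigma_t\|\Big).$$

Choose $n_0$ so that $K\ge1$ and $Cn^2\epsilon_K\le1/2$ for $n\ge n_0$. For such a fixed $n$, Lemma 5 shows that $\min|e_t|$ and $\sqrt{\beta_{t+1}}\|\sigma_t\|$ tend to zero with probability at least $1-\delta_0$. As $\delta_0$ is arbitrary, they do so almost surely. Therefore

$$\liminf_{t\to\infty}r_t\ge\min\Big\{c_0n^{-3},\ \frac{d_0^2}{4C^2n^4}\Big\}>0.\qquad∎$$
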